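\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\cB{\overline{\mathbb{B}}}
\def\RQ{\mathcal{R}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Sol}{Sol}

\title[Asymptotic functions under robust quasiconvexity]{Asymptotic functions of robustly quasiconvex functions: which ones occur and which ones force convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

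\begin{document}

\begin{abstract}
We determine all pairs $(f^\infty,f^\infty_q)$ formed by the asymptotic and the $q$-asymptotic function of an $\alpha$-robustly quasiconvex function $f$ on $\R^n$. The two functions agree after truncation at the slopes $\pm\alpha$. Apart from two elementary conditions, this is the only restriction, and every possible pair comes from a locally Lipschitz function. Next, we classify the asymptotic functions that force $f$ to be convex. Finally, we obtain optimal bounds for the constant of weak sharp minima at infinity.
\end{abstract}

\maketitle

\section{Introduction}

The growth of a closed convex function is described by a single sublinear function, its asymptotic (or recession) function, and every proper closed sublinear function arises in this way (see \cite{AT,rock}). Without convexity, the classical formulas for this function give different objects. Two of them are the asymptotic function $f^\infty$, defined by a lower limit, and the $q$-asymptotic function $f^\infty_q\geq f^\infty$, defined by a supremum of difference quotients (see \cite{FFV,HLM}). For quasiconvex functions it is $f^\infty_q$ that detects a nonempty compact set of minimizers \cite{FFV}; a recent extension is given in \cite{AL}.

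A function is convex as soon as all its linear perturbations are quasiconvex \cite{Cr}, and under a mild regularity assumption all the multiples of one linear form suffice \cite{KL}. Requiring this only for perturbations of norm less than $\alpha$ gives the $\alpha$-robustly quasiconvex functions. They were introduced by Phu and An \cite{PA} under another name. Barron, Goebel and Jensen \cite{BGJ} studied their convex-analytic properties, and subdifferential characterizations were proved in \cite{BKT}.

The two subjects meet in the work of Lara, Tuyen and Nghi \cite{LTN}, which is the closest to ours. They derive weak sharp minima at infinity and solution stability from a condition on $f^\infty$, and then prove stability for robustly quasiconvex functions from the corresponding condition on $f_q^\infty$. This suggests a question that does not seem to have been considered: \emph{which pairs $(f^\infty,f^\infty_q)$ can a robustly quasiconvex function have, and which of them belong only to convex functions?}

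We answer both parts in every dimension. Theorem \ref{thm:real} characterizes the possible pairs by three conditions, the main one being that $f^\infty$ and $f_q^\infty$ have the same truncation to $[-\alpha\|\cdot\|,\alpha\|\cdot\|]$. Their necessity is short. The main work is their sufficiency, which is proved by gluing, at infinitely many scales, sets cut out with an indefinite quadratic form. Theorems \ref{thm:q} and \ref{thm:rigid} then list the functions $f^\infty_q$ and $f^\infty$ that force convexity. For example, when $n\geq2$, the equality $f^\infty=\alpha\|\cdot\|_p$ forces an $\alpha$-robustly quasiconvex function to be convex if and only if $p>2$. We also find that the two conditions used in \cite{LTN} coincide on this class.

Section \ref{sec2} contains the notation and two lemmas on epigraphs. The possible pairs are described in Section \ref{sec3}, and those that force convexity in Section \ref{sec4}. Section \ref{sec5} gives the consequences for weak sharp minima at infinity.

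\section{Preliminaries and Basic Definitions}\label{sec2}

The spaces $\R^n$ and $\R^{n+1}=\R^n\times\R$ carry the Euclidean norm. In either of them, $\B_r$ is the open ball of radius $r$ about the origin, $\cB_r$ is its closure and $\partial\B_r$ is its boundary. We put $e:=(0,1)\in\R^{n+1}$. Cones contain the origin, and a convex cone is \emph{pointed} if it contains no line. For a closed set $E$, let
\begin{align*}
E^\infty&:=\{a:\ \exists\,\tau_k\to+\infty,\ \exists\,z_k\in E,\ z_k/\tau_k\to a\},\\
\rec E&:=\{p:\ E+\R_+p\subset E\}.
\end{align*}
The set $\rec E$ is a closed convex cone, and $E^\infty+\rec E\subset E^\infty$.

Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). Its \emph{asymptotic function} and its \emph{$q$-asymptotic function} are defined by
\[
\epi f^\infty:=(\epi f)^\infty,\qquad
f^\infty_q(d):=\sup_{x\in\dom f}\ \sup_{t>0}\frac{f(x+td)-f(x)}{t}.
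\]
The function $f^\infty$ may take the value $-\infty$. The second definition says that $\epi f^\infty_q=\rec(\epi f)$. Hence $f^\infty_q$ is proper, lsc and sublinear, i.e., it is the support function $\sigma_C(d):=\sup_{v\in C}\langle v,d\rangle$ of a nonempty closed convex set $C$.

If $f$ is convex, then $f^\infty=f^\infty_q$ is the support function of the domain of the conjugate of $f$ (see \cite[Theorems 8.5 and 13.3]{rock}). Thus, for every nonempty closed convex set $C\subset\R^n$, the real-valued convex function
\begin{equation}\label{gC}
g_C(x):=\max_{v\in C}\big\{\langle v,x\rangle-\tfrac12\|v\|^2\big\}
\quad\text{satisfies}\quad (g_C)^\infty=(g_C)^\infty_q=\sigma_C.
\end{equation}

\begin{definition}[see \cite{BGJ,PA}]
Let $\alpha>0$. We call $f$ \emph{$\alpha$-robustly quasiconvex} if $f_u:=f-\langle u,\cdot\rangle$ has convex sublevel sets for every $u\in\B_\alpha$. The class of proper lsc functions on $\R^n$ with this property is denoted by $\RQ_\alpha$.
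\end{definition}

Since $f\in\RQ_\alpha$ if and only if $f/\alpha\in\RQ_1$, \emph{we take $\alpha=1$ in all proofs of Sections \ref{sec3} and \ref{sec4}}. For $z=(x,t)\in\R^{n+1}$, put
\[
Q(z):=t^2-\|x\|^2,\qquad S:=\{z:\ Q(z)<0\}.
\]
The complement of $S\cup\{0\}$ has two connected components, and each lies in a pointed convex cone. Therefore
\begin{equation}\label{line}
\text{every line in $\R^{n+1}$ meets $S\cup\{0\}$.}
\end{equation}

We call $E\subset\R^{n+1}$ \emph{$S$-convex} if it is closed and $[z,z']\subset E$ whenever $z,z'\in E$ and $z-z'\in S$. This is a case of directional convexity (see \cite{Ki,MP}). It is preserved by intersections, translations and positive dilations. Since $Q$ is concave on each line with direction in $S$, the set
\begin{equation}\label{quadric}
\{z:\ \gamma(z)\leq MQ(z)\}
\end{equation}
is $S$-convex for every convex $\gamma\colon\R^{n+1}\to\R$ and every $M\geq0$.

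The next lemma is a geometric form of the usual argument of making a chord horizontal by a linear perturbation (see \cite{Cr,KL,PA}).

\begin{lemma}\label{lem:chord}
A proper lsc function $f$ belongs to $\RQ_1$ if and only if $\epi f$ is $S$-convex.
\end{lemma}

\begin{proof}
The sublevel set $\{f_u\leq c\}$ is convex if and only if $\epi f$ meets the hyperplane $\{t=\langle u,x\rangle+c\}$ in a convex set. Two distinct points lie on a common hyperplane of this form with $\|u\|<1$ if and only if their difference belongs to $S$.
\end{proof}

We shall also use a version for sets of the familiar device of patching two functions by taking their maximum. Similar localizations are used for rank-one convexity (see \cite{Ki}).

\begin{lemma}[Gluing]\label{lem:glue}
Let $F,G\subset\R^{n+1}$ be $S$-convex, and let $V$ be an open set with $F\cap\partial V\subset G$. Then
\[
Z:=(F\setminus V)\cup(F\cap G)
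\]
is $S$-convex, and $\rec F\cap\rec G\subset\rec Z$.
\end{lemma}

\begin{proof}
The set $Z$ is closed. If $z\in Z$, $y\in V$ and $[z,y]\subset F$, then $[z,y]$ contains a point of $G$, namely $z$ if $z\in V$, and a point of $\partial V$ otherwise.

Let $z,z'\in Z$ with $z-z'\in S$, and let $y\in[z,z']\subset F$. If $y\notin V$, then $y\in Z$. If $y\in V$, then both $[z,y]$ and $[y,z']$ meet $G$, so $y\in G$, and again $y\in Z$.

Now let $z\in Z$, $p\in\rec F\cap\rec G$ and $y\in z+\R_+p\subset F$. If $y\in V$, then $[z,y]$ meets $G$, so $y\in G+\R_+p\subset G$. Hence $y\in Z$ in either case.
\end{proof}

\section{The Possible Pairs of Asymptotic Functions}\label{sec3}

For $\varphi\colon\R^n\to\R\cup\{\pm\infty\}$, define the truncation
\[
T_\alpha\varphi(d):=\max\big\{-\alpha\|d\|,\ \min\{\varphi(d),\alpha\|d\|\}\big\}.
\]
Throughout this section, $\varphi$ is a function whose epigraph is a closed cone, and $\psi$ is proper, lsc and sublinear. Consider the following conditions:
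\begin{enumerate}
\item[(C1)] $\varphi(d+d')\leq\varphi(d)+\psi(d')$ for all $d\in\dom\varphi$ and $d'\in\dom\psi$;
\item[(C2)] $T_\alpha\varphi=T_\alpha\psi$;
\item[(C3)] if $\dom\psi=\{0\}$, then $\varphi(0)=0$.
\end{enumerate}
Write $A:=\epi\varphi$ and $P:=\epi\psi$. Then $e\in P$ and, for $\alpha=1$, the three conditions read, respectively,
\[
A+P\subset A,\qquad A\cap S=P\cap S,\qquad P=\R_+e\ \Longrightarrow\ -e\notin A.
\]
The first one implies that $P\subset A$.

\subsection{The necessity of the conditions}

The proof of (C2) adapts the classical argument for recession directions of convex sets, which is used for horizontal directions in \cite[Proposition 5.4]{LTN}.

\begin{proposition}\label{prop:nec}
If $f\in\RQ_\alpha$, then $\varphi:=f^\infty$ and $\psi:=f^\infty_q$ satisfy {\rm(C1)--(C3)}.
\end{proposition}

\begin{proof}
Let $E:=\epi f$, so that $A=E^\infty$ and $P=\rec E$. Condition (C1) was noted in Section \ref{sec2}.

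(C2): Let $a\in A\cap S$, and take $z_k\in E$ and $\tau_k\to+\infty$ with $z_k/\tau_k\to a$. Fix $z\in E$ and $\lambda>0$. Since $S$ is an open cone, $z_k-z\in S$ for large $k$. By Lemma \ref{lem:chord}, $z+(\lambda/\tau_k)(z_k-z)\in E$ for large $k$. In the limit $z+\lambda a\in E$, so $a\in P$.

(C3): If $-e\in A$, there are $x_k$ with $f(x_k)\to-\infty$. As $f$ is proper and lsc, $\|x_k\|\to\infty$. Let $d$ be a cluster point of $x_k/\|x_k\|$. Since $(x_k,0)\in E$ for large $k$, we have $(d,0)\in A\cap S\subset P$. Thus $P\neq\R_+e$.
\end{proof}

\subsection{The sufficiency of the conditions}

In the next two lemmas, we assume that (C1)--(C3) hold with $\alpha=1$ and that $A\neq P$. We call a vector $a$ \emph{admissible} if
\[
a\in A\setminus P,\qquad -a\notin P,\qquad Q(z)>0\ \ \forall z\in(P+\R_+a)\setminus P.
\]
Positive multiples of admissible vectors are admissible.

\begin{lemma}\label{lem:adm}
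The cone $P$ is pointed, and every $b\in A\setminus P$ is a limit of admissible vectors.
\end{lemma}

\begin{proof}
Fix $b\in A\setminus P$. By (C2), the set $A\setminus P$ is disjoint from $S\cup\{0\}$. If $P$ contained a line $\R p$, then the line $b+\R p$ would lie in $A\setminus P$, contrary to \eqref{line}. So $P$ is pointed.

We claim that there is $p\in P$ with $-p\notin A$. Otherwise, the subspace $P-P$ lies in $A$ by (C1). In particular $-e\in A$, so (C3) gives $(d,m)\in P$ with $d\neq0$. Then $\pm(d,0)\in A\cap S\subset P$, which is impossible.

Take such a $p$ and put $a:=b+\delta(p+e)$. For all small $\delta>0$ we have $a\in A\setminus P$. Moreover $-a\notin P$, since otherwise $-\delta p=b+\delta e-a\in A$. Finally, let $z=(x,t)=p'+\lambda a\notin P$, where $p'\in P$ and $\lambda\geq0$. Then $\lambda>0$ and, for all $\tau$ near $0$,
\[
z+\tau e=\lambda b+\big(p'+\lambda\delta p+(\lambda\delta+\tau)e\big)\in A\setminus P.
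\]
Hence $Q(z)+2t\tau+\tau^2\geq0$ for all $\tau$ near $0$. Thus $Q(z)\geq0$, and equality would give $t=0$ and then $z=0\in P$. Therefore $a$ is admissible.
\end{proof}

Since $P$ is pointed, we can fix a unit vector $\xi$ with $\langle\xi,p\rangle>0$ for all $p\in P\setminus\{0\}$. For $0\leq\varepsilon\leq1$, put
\[
\gamma_\varepsilon(z):=\dist(z,P)-\varepsilon\langle\xi,z\rangle,\qquad U_\varepsilon:=\{z:\ \gamma_\varepsilon(z)\leq0\}.
\]
Each $\gamma_\varepsilon$ is sublinear and $2$-Lipschitz, and $\langle\xi,\cdot\rangle>0$ on $U_\varepsilon\setminus\{0\}$. Hence the $U_\varepsilon$ form an increasing family of pointed closed convex cones with $U_0=P$, and
\begin{align}
&\dist(z,P)\leq\varepsilon\|z\|\quad\forall z\in U_\varepsilon,\label{U1}\\
&\gamma_\varepsilon(z)<0\quad\forall z\in U_\eta\setminus\{0\},\quad 0\leq\eta<\varepsilon.\label{U2}
\end{align}
In particular, $e\in\inte U_\varepsilon$ and $-e\notin U_\varepsilon$ for $\varepsilon>0$.

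The next lemma produces a set that stays close to $P$ near the origin and nevertheless contains both $0$ and $a$. For small $\varepsilon$, no convex set can do this.

\begin{lemma}\label{lem:block}
Let $a$ be an admissible unit vector and $\varepsilon\in(0,1]$. Then there exist $\eta\in(0,\varepsilon/4]$, $\delta>0$ and an $S$-convex set $F$ such that:
\begin{enumerate}[$(a)$]
\item $0\in F$, $a\in F$ and $U_\eta\subset\rec F$;
\item $F\cap\cB_\delta\subset U_{\varepsilon/2}$;
\item $\dist(z,A)\leq\varepsilon\|z\|$ for all $z\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{U1}, $-a\notin U_{\eta_0}$ for some $\eta_0\in(0,1]$. By compactness and homogeneity, there is $L>0$ with
\begin{equation}\label{L}
\|u\|+\lambda\leq L\|u+\lambda a\|\quad\forall u\in U_{\eta_0},\ \forall\lambda\geq0.
\end{equation}
Hence the convex cones $D_\eta:=U_\eta+\R_+a$, $0\leq\eta\leq\eta_0$, are closed. We have $D_0\subset A$ and, by \eqref{U1} and \eqref{L},
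\begin{equation}\label{D}
\dist(z,D_0)\leq L\eta\|z\|\quad\forall z\in D_\eta.
\end{equation}

Put $\gamma:=\gamma_{\varepsilon/4}$. We claim that there are $c>0$ and $0<\eta\leq\min\{\eta_0,\varepsilon/4,\varepsilon/L\}$ such that
\begin{equation}\label{Qpos}
z\in D_\eta,\ \gamma(z)\geq0\quad\Longrightarrow\quad Q(z)\geq c\|z\|^2.
\end{equation}
If not, for all large $k$ there are unit vectors $z_k\in D_{1/k}$ with $\gamma(z_k)\geq0$ and $Q(z_k)<1/k$. By \eqref{D}, a cluster point $z$ belongs to $D_0$. It satisfies $Q(z)\leq0$ and $\gamma(z)\geq0$, so $z\notin P$ by \eqref{U2}. This contradicts the admissibility of $a$.

Let $M:=2L/c$. Apply Lemma \ref{lem:glue} to $D_\eta$, the set \eqref{quadric} and $V:=\{\gamma>0\}$. Its hypothesis holds by \eqref{Qpos}, because $\gamma=0$ on $\partial V$. We obtain the $S$-convex set
\[
Z:=\big\{z\in D_\eta:\ \gamma(z)\leq\max\{0,MQ(z)\}\big\}.
\]
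It contains $U_\eta$, since $\eta\leq\varepsilon/4$. It also contains $a+U_\eta$. Indeed, if $z\in a+U_\eta$ and $\gamma(z)>0$, then $L\|z\|\geq1$ by \eqref{L}, and so
\[
MQ(z)\geq2L\|z\|^2\geq2\|z\|\geq\gamma(z).
\]
Therefore the $S$-convex set
\[
F:=\bigcap_{u\in U_\eta}(Z-u)\subset Z
\]
satisfies $(a)$. Property $(c)$ follows from \eqref{D}.

By \eqref{U2}, $\gamma$ is positive on the compact set $\{z\in\partial\B_1:\gamma_{\varepsilon/2}(z)\geq0\}$. So there is $c'>0$ with $\gamma(z)\geq c'\|z\|$ for all $z\notin U_{\varepsilon/2}$. Since $\gamma(z)\leq M\|z\|^2$ on $Z$, property $(b)$ holds for any $\delta\in(0,c'/M)$.
\end{proof}

\begin{theorem}[The realization of pairs]\label{thm:real}
Let $\alpha>0$, let $\varphi\colon\R^n\to\R\cup\{\pm\infty\}$ be a function whose epigraph is a closed cone, and let $\psi$ be proper, lsc and sublinear. The following statements are equivalent:
\begin{enumerate}[$(a)$]
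\item There is $f\in\RQ_\alpha$ with $f^\infty=\varphi$ and $f^\infty_q=\psi$.
\item There is a real-valued, locally Lipschitz $f\in\RQ_\alpha$ with $f^\infty=\varphi$ and $f^\infty_q=\psi$.
\item Conditions {\rm(C1)--(C3)} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:nec}, only $(c)\Rightarrow(b)$ needs a proof. If $A=P$, use \eqref{gC}. Assume that $A\neq P$. By Lemma \ref{lem:adm}, there is a sequence $\{a_k\}$ of admissible unit vectors that has every unit vector of $A\setminus P$ as a cluster point.

\smallskip
\emph{Step 1: the induction.} We construct numbers $\varepsilon_k\in(0,1]$ and $S$-convex sets $E_k$ such that
\begin{equation}\label{ind}
0\in E_k,\qquad -e\notin E_k,\qquad U_{\varepsilon_k}\subset\rec E_k.
\end{equation}
Start with $\varepsilon_1:=1$, $E_1:=U_1$ and $R_0:=1$.

Suppose that $\varepsilon_k$, $E_k$ and $R_{k-1}$ are given. The cone $U_{\varepsilon_k}$ contains $\{(x,t):t\geq L_k\|x\|\}$ for some $L_k>0$. So, by \eqref{ind}, $E_k$ is the epigraph of a real-valued $L_k$-Lipschitz function $f_k$. Choose $r_k>R_{k-1}+1$ such that
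\begin{equation}\label{graph}
(x,f_k(x))\in\B_{r_k}\quad\text{whenever }\|x\|\leq k.
\end{equation}
Let $\eta,\delta,F$ be given by Lemma \ref{lem:block} for $a_k$ and $\varepsilon_k$, and put $\varepsilon_{k+1}:=\eta$. Now choose, in this order:
\begin{itemize}
\item $s>0$ such that $\cB_{r_k}+se\subset U_{\varepsilon_{k+1}}$;
\item $\rho_k>\max\{r_k,s/\varepsilon_k\}$ such that $(U_{\varepsilon_k/2}-se)\cap\partial\B_{\rho_k}\subset U_{\varepsilon_k}$;
\item $R_k>\rho_k$ such that $R_k\delta\geq\rho_k+s$.
\end{itemize}
The first choice is possible because $e\in\inte U_{\varepsilon_{k+1}}$. For the second, \eqref{U2} gives $c>0$ with $\gamma_{\varepsilon_k}\leq-c\|\cdot\|$ on $U_{\varepsilon_k/2}$. Hence $\gamma_{\varepsilon_k}(z)\leq-c(\|z\|-s)+2s$ on $U_{\varepsilon_k/2}-se$, and any large $\rho_k$ will do.

The set $F_k:=R_kF-se$ is $S$-convex. Parts $(a)$, $(b)$ and $(c)$ of Lemma \ref{lem:block} give, respectively,
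\begin{align}
&\cB_{r_k}\subset F_k,\qquad R_ka_k\in F_k,\qquad U_{\varepsilon_{k+1}}\subset\rec F_k,\label{F1}\\
&F_k\cap\partial\B_{\rho_k}\subset U_{\varepsilon_k}\subset E_k,\label{F2}\\
&\dist(z,A)\leq\varepsilon_k(\|z\|+s)+s\leq3\varepsilon_k\|z\|\quad\forall z\in F_k\setminus\B_{\rho_k}.\label{F3}
\end{align}
Define
\[
E_{k+1}:=(F_k\setminus\B_{\rho_k})\cup(F_k\cap E_k).
\]
By \eqref{F2} and Lemma \ref{lem:glue}, $E_{k+1}$ is $S$-convex and $U_{\varepsilon_{k+1}}\subset\rec E_{k+1}$. By \eqref{F1}, it coincides with $E_k$ on $\cB_{r_k}$. Hence \eqref{ind} holds for $k+1$.

\smallskip
\emph{Step 2: the limit.} We have $r_k<\rho_k<R_k<r_{k+1}$, $r_k\to\infty$ and $\varepsilon_k\to0$. Let $E$ be the set such that
\[
E\cap\cB_{r_k}=E_k\cap\cB_{r_k}\quad\text{for all }k.
\]
Every bounded set lies in one of these balls. Therefore $E$ is $S$-convex, $0\in E$ and $P\subset\rec E$. Since $e\in\rec E$, condition \eqref{graph} shows that $E$ is the epigraph of a function $f$ with $f(x)=f_k(x)$ for $\|x\|\leq k$. Thus $f$ is real-valued and locally Lipschitz, and $f\in\RQ_1$ by Lemma \ref{lem:chord}.

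\smallskip
\emph{Step 3: the asymptotic functions.} The set $E$ contains $P$ and, by \eqref{F1}, all the points $R_ka_k$. By the choice of $\{a_k\}$, this gives $A\subset E^\infty$. Next, note that
\begin{equation}\label{inF}
E\cap\B_{\rho_{k+1}}=E_{k+2}\cap\B_{\rho_{k+1}}\subset E_{k+1}\subset F_k.
\end{equation}
So, by \eqref{F3}, $\dist(z,A)\leq3\varepsilon_k\|z\|$ for all $z\in E$ with $\rho_k\leq\|z\|<\rho_{k+1}$. Hence $E^\infty\subset A$, and $f^\infty=\varphi$.

Finally, let $p\in\rec E$ be a unit vector. Then $\rho_kp\in E$, so \eqref{inF} and \eqref{F2} give $p\in U_{\varepsilon_k}$ for every $k$. By \eqref{U1}, $p\in P$. Hence $\rec E=P$, i.e., $f^\infty_q=\psi$.
\end{proof}

Above the slope $\alpha$, no trace of convexity need remain in $f^\infty$.

\begin{example}
Let $\varphi\geq\alpha\|\cdot\|$ be any lsc positively homogeneous function with $\varphi(0)=0$. Then (C1)--(C3) hold when $\psi$ is the indicator function of $\{0\}$, so $\varphi=f^\infty$ for some $f\in\RQ_\alpha$. If $\varphi$ is $L$-Lipschitz, we may take $\psi=L\|\cdot\|$ instead, and then $f$ is $L$-Lipschitz. This applies to
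\[
\varphi(d):=\alpha\min\{|d_1|+3|d_2|,\ 3|d_1|+|d_2|\},\quad d\in\R^2,
\]
for which $\varphi(1,0)=\varphi(0,1)=\alpha$ and $\varphi(\frac12,\frac12)=2\alpha$. Thus the asymptotic function of a Lipschitz, robustly quasiconvex function need not be quasiconvex.
\end{example}

\section{Asymptotic Functions that Force Convexity}\label{sec4}

If $f^\infty$ is not a support function, then $f$ is not convex. So only the functions $\sigma_C$ have to be examined. In this section, $C\subset\R^n$ is a nonempty closed convex set.

\subsection{The $q$-asymptotic function}

In the following result, the implication $(c)\Rightarrow(a)$ is elementary, and we claim no novelty for it. The point is that there are no other cases.

\begin{theorem}[Convexity from the $q$-asymptotic function]\label{thm:q}
The following statements are equivalent:
\begin{enumerate}[$(a)$]
\item Every $f\in\RQ_\alpha$ with $f_q^\infty=\sigma_C$ is convex.
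\item Every real-valued, locally Lipschitz $f\in\RQ_\alpha$ with $f^\infty=f_q^\infty=\sigma_C$ is convex.
\item $C\subset\cB_\alpha$ or $\inte C=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $(a)\Rightarrow(b)$ is trivial.

$(c)\Rightarrow(a)$: If $C\subset\cB_1$, then $f$ is real-valued and $1$-Lipschitz. Let $x\neq y$. If $|f(x)-f(y)|<\|x-y\|$, the chord over $[x,y]$ lies in $\epi f$ by Lemma \ref{lem:chord}. Otherwise $f$ is affine on $[x,y]$. So $f$ is convex.

If $\inte C=\emptyset$, then $C\subset\{v:\langle v,d\rangle=m\}$ for some $p=(d,m)$ with $d\neq0$. Hence $\pm p\in\rec E$, where $E:=\epi f$. Let $z,z'\in E$. By \eqref{line}, $z'+\tau p-z\in S\cup\{0\}$ for some $\tau\in\R$. Then $[z,z'+\tau p]\subset E$, and so $[z,z']\subset E+\R p=E$.

$(b)\Rightarrow(c)$: Suppose that $(c)$ fails. Then there are $v$ and $\varepsilon>0$ with $\|v\|>1$ and $v+\cB_\varepsilon\subset C$. By \eqref{gC}, the convex function
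\[
g(x):=\max\{g_C(x)-g_C(0),\ \langle v,x\rangle+\varepsilon\|x\|\}
\]
satisfies $g(0)=0$ and $g^\infty=g^\infty_q=\sigma_C$. Consider also
\begin{equation}\label{omega}
\omega(x):=\sqrt{\max\{\|x\|^2-1,0\}}.
\end{equation}
Its epigraph $\{t\geq0\}\cap\{Q\geq-1\}$ is $S$-convex by \eqref{quadric}. At $x_0:=v/\sqrt{\|v\|^2-1}$ we have $\nabla\omega(x_0)=v$. Choose $\rho\in(0,\|x_0\|-1)$ with $\|\nabla\omega-v\|\leq\varepsilon/2$ on $x_0+\cB_\rho$, and put
\[
h(x):=\omega(x_0+x)-\omega(x_0)+\varepsilon\rho/4.
\]
Then $h(0)>g(0)$, while $h(x)\leq\langle v,x\rangle+3\varepsilon\rho/4<g(x)$ on $\partial\B_\rho$.

Let $f:=\max\{g,h\}$ on $\B_\rho$ and $f:=g$ elsewhere. This function is locally Lipschitz. Lemma \ref{lem:glue}, applied to $\epi g$, $\epi h$ and $V:=\B_\rho\times\R$, shows that $f\in\RQ_1$. Since $f-g$ is bounded, $f^\infty=\sigma_C$. Since $\nabla h\in C$ on $\B_\rho$, every point has a neighborhood on which $f(y)-f(x)\leq\sigma_C(y-x)$. By subdividing segments, this inequality holds for all $x,y$. Hence $\sigma_C=f^\infty\leq f^\infty_q\leq\sigma_C$. But near the origin $f=h$, which is strictly concave along $\R v$ there. So $(b)$ fails.
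\end{proof}

\subsection{The asymptotic function}

Let $\widehat C$ be the intersection of all closed half-spaces that contain $C$ and whose boundary meets $\B_\alpha$, that is,
\[
\widehat C:=\big\{v:\ \langle v,d\rangle\leq m\text{ for all $(d,m)$ with }\sigma_C(d)\leq m\text{ and }|m|<\alpha\|d\|\big\}.
\]

\begin{lemma}\label{lem:hat}
The $q$-asymptotic functions of the functions $f\in\RQ_\alpha$ with $f^\infty=\sigma_C$ are exactly the functions $\sigma_{C'}$ with $C'$ closed, convex and $C\subset C'\subset\widehat C$. Each of them is attained by a real-valued, locally Lipschitz $f$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:real} to $\varphi=\sigma_C$ and $\psi=\sigma_{C'}$. Condition (C3) is automatic. As $\varphi$ is sublinear, (C1) means that $\varphi\leq\psi$, i.e., $C\subset C'$. Given this, (C2) means that $S\cap\epi\sigma_C\subset\epi\sigma_{C'}$, i.e., $C'\subset\widehat C$.
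\end{proof}

\begin{theorem}[Convexity from the asymptotic function]\label{thm:rigid}
Every $f\in\RQ_\alpha$ with $f^\infty=\sigma_C$ is convex if and only if one of the following conditions holds:
\begin{enumerate}[$(i)$]
\item $C\subset\cB_\alpha$, and $C\cap\partial\B_\alpha$ has empty interior in $\partial\B_\alpha$;
\item $C$ lies in a hyperplane that meets $\B_\alpha$;
\item $C$ lies in a hyperplane $H$ tangent to $\partial\B_\alpha$, and the point of tangency is not an interior point of $C$ relative to $H$.
\end{enumerate}
If none of them holds, there is a nonconvex, real-valued, locally Lipschitz $f\in\RQ_\alpha$ with $f^\infty=\sigma_C$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By Lemma \ref{lem:hat} and Theorem \ref{thm:q}, it is enough to show that $\widehat C$ lies in $\cB_1$ or in a hyperplane.

$(i)$: The unit vectors $d\notin C$ are dense in $\partial\B_1$. Each of them satisfies $\sigma_C(d)\leq m$ for some $m\in(-1,1)$, so $\langle v,d\rangle\leq1$ on $\widehat C$. Hence $\widehat C\subset\cB_1$.

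$(ii)$: Both half-spaces bounded by the hyperplane occur in the definition of $\widehat C$.

$(iii)$: Let $H=\{v:\langle v,v_0\rangle=1\}$, where $\|v_0\|=1$. By separation within $H$, there is a nonzero $w\perp v_0$ with $\langle v,w\rangle\leq0$ on $C$. For every $\tau>0$, the pairs $(v_0+\tau w,1)$ and $(-v_0+\tau w,-1)$ occur in the definition of $\widehat C$. Letting $\tau\to0$, we get $\widehat C\subset H$.

\smallskip
\emph{Necessity.} Assume that $(i)$--$(iii)$ all fail, but that every real-valued, locally Lipschitz $f\in\RQ_1$ with $f^\infty=\sigma_C$ is convex. By Lemma \ref{lem:hat}, one of these functions has $f_q^\infty=\sigma_{\widehat C}$. It is convex, so $\widehat C=C$. Consequently,
\begin{equation}\label{test}
v\in C\ \text{ if }\ \langle v,d\rangle\leq\sigma_C(d)\ \text{ for all unit vectors $d$ with }\sigma_C(d)<1.
\end{equation}
By Theorem \ref{thm:q}, there are two cases.

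\emph{Case 1: $C\subset\cB_1$.} Since $(i)$ fails, there are a unit vector $v_0$ and $\theta_0\in(0,\pi/2)$ such that $C$ contains every unit vector at an angle at most $\theta_0$ from $v_0$. Put $v:=v_0/\cos\theta_0$. Let $d$ be a unit vector with $\sigma_C(d)<1$, and let $\theta$ be its angle with $v_0$. Then $d\notin C$, so $\theta>\theta_0$. If $\theta\geq\pi/2$, then $\langle v,d\rangle\leq\langle v_0,d\rangle\leq\sigma_C(d)$. If $\theta<\pi/2$, then $C$ contains a unit vector at the angle $\theta-\theta_0$ from $d$, and
\[
\langle v,d\rangle=\frac{\cos\theta}{\cos\theta_0}
=\cos(\theta-\theta_0)-\sin(\theta-\theta_0)\tan\theta_0\leq\sigma_C(d).
\]
By \eqref{test}, $v\in C$. This contradicts $\|v\|>1$.

\emph{Case 2: $\inte C=\emptyset$.} Since $(ii)$ fails, $C\subset H:=\{v:\langle v,v_0\rangle=\beta\}$ with $\|v_0\|=1$ and $\beta\geq1$. Moreover, $C$ has interior points relative to $H$, for otherwise $C\cup\{0\}$ would lie in a hyperplane. Let $v_1$ be such a point. If $\beta=1$, we take $v_1:=v_0$, which is possible because $(iii)$ fails. Writing $d=\lambda v_0+w$ with $w\perp v_0$, we have, for some $r>0$,
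\begin{equation}\label{disc}
\sigma_C(d)\geq\langle v_1,d\rangle+r\|w\|\quad\forall d\in\R^n.
\end{equation}

There is $\nu>0$ such that $\sigma_C(d)\geq1$ for all unit vectors $d$ with $\lambda>0$ and $\|w\|<\nu$. For $\beta>1$, this follows from $\langle v_1,v_0\rangle>1$ and continuity. For $\beta=1$, the right-hand side of \eqref{disc} is at least $1-\|w\|^2+r\|w\|$, and we take $\nu:=r$.

Thus every unit vector $d$ with $\sigma_C(d)<1$ satisfies $\nu\lambda\leq\|w\|$. By \eqref{disc}, it also satisfies $\langle v_1+r\nu v_0,d\rangle\leq\sigma_C(d)$. Now \eqref{test} gives $v_1+r\nu v_0\in C$, which contradicts $C\subset H$.
\end{proof}

\begin{example}
Let $n\geq2$ and $1\leq p\leq\infty$. Then $\alpha\|\cdot\|_p=\sigma_C$, where $C$ is the ball of radius $\alpha$ of the dual norm. For $p>2$, $C$ lies in $\cB_\alpha$ and meets $\partial\B_\alpha$ in $2n$ points. For $p\leq2$, it contains $\cB_\alpha$. So the equality $f^\infty=\alpha\|\cdot\|_p$ forces $f\in\RQ_\alpha$ to be convex exactly when $p>2$. By Theorem \ref{thm:q}, the equality $f_q^\infty=\alpha\|\cdot\|_p$ does so exactly when $p\geq2$. An explicit nonconvex function with $f^\infty=\alpha\|\cdot\|_2$ is $\alpha\omega$, with $\omega$ as in \eqref{omega}.
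\end{example}

\begin{example}
On $\R^2$, the asymptotic function $|d_1|+\beta d_2$ forces convexity if and only if $|\beta|<\alpha$. The asymptotic function $\max\{d_1,0\}+\beta d_2$ does so if and only if $|\beta|\leq\alpha$. Here $C=[-1,1]\times\{\beta\}$ and $C=[0,1]\times\{\beta\}$, respectively, and condition $(iii)$ accounts for the difference.
\end{example}

\section{Weak Sharp Minima at Infinity}\label{sec5}

Let $X\subset\R^n$ be closed, with $X\cap\dom f$ unbounded. Put $f_*:=\inf_Xf$ and $\Sol:=\operatorname{argmin}_Xf$. The problem of minimizing $f$ on $X$ has \emph{weak sharp minima at infinity} with constant $c>0$ if, for some $R>0$,
\begin{equation}\label{wsm}
f(x)-f_*\geq c\,\dist(x,\Sol)\quad\forall x\in X\setminus\B_R.
\end{equation}
As in \cite{LTN}, let $\mathcal K(f):=\{f^\infty\leq0\}$ and $\mathcal K_q(f):=\{f_q^\infty\leq0\}$. We also put
\[
\kappa:=\liminf_{x\in X,\ \|x\|\to\infty}\frac{f(x)}{\|x\|},\qquad
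\kappa_q:=\min\{f^\infty_q(d):\ d\in X^\infty,\ \|d\|=1\}.
\]

\begin{corollary}\label{cor:wsm}
Let $f\in\RQ_\alpha$.
\begin{enumerate}[$(a)$]
\item $\mathcal K(f_u)=\mathcal K_q(f_u)$ for every $u\in\B_\alpha$.
\item Let $X$ be convex. Then $\Sol$ is nonempty and compact if and only if $\kappa_q>0$. In this case $\kappa$ is the supremum of the constants $c$ in \eqref{wsm}, and
\begin{equation}\label{bounds}
\min\{\alpha,\kappa_q\}\leq\kappa\leq\kappa_q.
\end{equation}
\end{enumerate}
Conversely, every pair $\kappa,\kappa_q\in(0,+\infty]$ satisfying \eqref{bounds} occurs for $X=\R^n$ and some locally Lipschitz $f\in\RQ_\alpha$.
\end{corollary}

\begin{proof}
$(a)$: Apply (C2) to $f_u\in\RQ_{\alpha-\|u\|}$. Truncation preserves the sign at each $d\neq0$, and both sets contain $0$.

$(b)$: For $x_0\in X\cap\dom f$, $d\in X^\infty$ and $t>0$, we have $x_0+td\in X$ and $f(x_0+td)\leq f(x_0)+tf_q^\infty(d)$. This gives $\kappa\leq\kappa_q$. With $x_0\in\Sol$, it also shows that $\kappa_q>0$ if $\Sol$ is nonempty and compact.

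Now let $\kappa_q>0$. Take $x_k\in X$ with $\|x_k\|\to\infty$, $f(x_k)/\|x_k\|\to\kappa$ and $x_k/\|x_k\|\to d\in X^\infty$. By (C2),
\[
\kappa\geq f^\infty(d)\geq\min\{\alpha,f_q^\infty(d)\}\geq\min\{\alpha,\kappa_q\}>0.
\]
So $f$ is coercive on $X$, and $\Sol$ is nonempty and compact. Since $\dist(x,\Sol)/\|x\|\to1$ as $\|x\|\to\infty$, the supremum of the constants in \eqref{wsm} equals $\kappa$.

For the last assertion, apply Theorem \ref{thm:real} to $\varphi=\kappa\|\cdot\|$ and $\psi=\kappa_q\|\cdot\|$, with the convention $(+\infty)\cdot0=0$. It remains to note that $\liminf_{\|x\|\to\infty}f(x)/\|x\|$ is the minimum of $f^\infty$ on the unit sphere.
\end{proof}

\begin{remark}
The condition $X^\infty\cap\mathcal K(f)=\{0\}$ is the hypothesis of \cite[Theorems 3.1 and 4.1]{LTN}. In \cite[Proposition 5.4]{LTN}, it is replaced by $X^\infty\cap\mathcal K_q(f)=\{0\}$, for $f\in\RQ_\alpha$ and convex $X\subset\dom f$. By Corollary \ref{cor:wsm}$(a)$, the two conditions are the same on $\RQ_\alpha$. Hence that proposition holds without the convexity of $X$ and without the inclusion $X\subset\dom f$, and coercivity and weak sharp minima at infinity can be added to its conclusions. For merely quasiconvex functions, such as $\sqrt{|x|}$, the two conditions do differ.
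\end{remark}

\section{Conclusions}

For an $\alpha$-robustly quasiconvex function, $f^\infty$ and $f_q^\infty$ carry the same information at slopes strictly between $-\alpha$ and $\alpha$. Outside this range they are restricted only by (C1) and (C3), even for locally Lipschitz functions. This description yields the complete list of asymptotic functions that force convexity, and the exact range of the constant of weak sharp minima at infinity.

The construction uses the Euclidean norm through the quadratic form $Q$. We do not know whether Theorem \ref{thm:real} remains true when the perturbations are measured in an arbitrary norm.

\begin{thebibliography}{99}

\bibitem{AL} M.H. Alizadeh and F. Lara, \emph{Existence results and KKT optimality conditions for generalized quasiconvex functions}, arXiv:2602.12455 (2026).

\bibitem{AT} A. Auslender and M. Teboulle, \emph{Asymptotic Cones and Functions in Optimization and Variational Inequalities}, Springer, New York, 2003.

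\bibitem{BGJ} E.N. Barron, R. Goebel and R.R. Jensen, \emph{Functions which are quasiconvex under linear perturbations}, SIAM J. Optim. \textbf{22} (2012), 1089--1108.

\bibitem{BKT} H.T. Bui, P.D. Khanh and T.T.T. Tran, \emph{Characterizations of nonsmooth robustly quasiconvex functions}, arXiv:1804.06983 (2018).

\bibitem{Cr} J.-P. Crouzeix, \emph{Contributions \`a l'\'etude des fonctions quasi-convexes}, Th\`ese d'\'Etat, Universit\'e de Clermont-Ferrand II, 1977.

\bibitem{FFV} F. Flores-Baz\'an, F. Flores-Baz\'an and C. Vera, \emph{Maximizing and minimizing quasiconvex functions: related properties, existence and optimality conditions via radial epiderivatives}, J. Global Optim. \textbf{63} (2015), 99--123.

\bibitem{HLM} N. Hadjisavvas, F. Lara and J.E. Mart\'inez-Legaz, \emph{A quasiconvex asymptotic function with applications in optimization}, J. Optim. Theory Appl. \textbf{180} (2019), 170--186.

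\bibitem{KL} P.D. Khanh and M. Lassonde, \emph{Linear perturbations of quasiconvex functions and convexity}, arXiv:1502.03897 (2015).

\bibitem{Ki} B. Kirchheim, \emph{Rigidity and Geometry of Microstructures}, Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

\bibitem{LTN} F. Lara, N.V. Tuyen and T.V. Nghi, \emph{Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis}, arXiv:2410.04695 (2024).

\bibitem{MP} J. Matou\v{s}ek and P. Plech\'a\v{c}, \emph{On functional separately convex hulls}, Discrete Comput. Geom. \textbf{19} (1998), 105--130.

\bibitem{PA} H.X. Phu and P.T. An, \emph{Stable generalization of convex functions}, Optimization \textbf{38} (1996), 309--318.

\bibitem{rock} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
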